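\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rel}[1]{\|#1\|_{\mathrm{rel}}}
\newcommand{\Wc}{\overline{W}}

\title{\bf Iterative Constructions in Small Space:\\ Private Cut Sparsifiers from One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
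We consider how to publish a differentially private synthetic graph that preserves every cut of a graph too large to store. Without privacy, one pass over a stream of edge insertions and deletions and $\tO(n/\gamma^2)$ space suffice to approximate all cuts of an $n$-vertex graph within a factor $1\pm\gamma$. With privacy, additive error $\tO(n/(\eps\gamma))$ was recently achieved in polynomial time, by algorithms that are given the whole graph.

We show that both bounds can be met at once. Our $(\eps,\delta)$-private algorithm makes one pass over a dynamic stream, runs in polynomial time, and uses $\tO(n/\gamma^2)$ space, including its randomness and its work after the pass. It outputs a sparse graph that approximates every cut $S$ within a factor $1\pm\gamma$ and an additive error $\tO(|S|/(\eps\gamma))$. Up to polylogarithmic factors, privacy therefore costs no space, and streaming costs no accuracy. For insertion-only streams, the same bounds hold when a graph is published after every update.

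The algorithm is an iterative database construction in the sense of Gupta, Roth and Ullman. Its main new component is a private distinguisher, based on power iteration, that either finds a rank-1 query on which the current hypothesis is wrong or certifies most of the hypothesis in spectral norm.
\end{abstract}

\section{Introduction}

Suppose that a messaging service wants to let researchers measure the traffic between any two groups of its users. Its records form a graph, with a vertex for each user and an edge for each message. The edges are sensitive, so whatever is published should satisfy \emph{differential privacy} \cite{DMNS06}. The edges are also far more numerous than the users. They arrive in a log, some are later retracted, and the machine reading the log can afford only a little memory per user. Can it still publish a synthetic graph with approximately the right cuts?

Each constraint is well understood in isolation. Gupta, Roth and Ullman \cite{GRU12} gave an efficient private algorithm for releasing a synthetic graph with error $O(n^{3/2}/\eps)$ on $n$ vertices. They proposed to improve it by pairing an \emph{iterative database construction} (IDC) with a private \emph{distinguisher} for rank-1 queries. The line of work they began has recently reached nearly linear additive error, together with a relative error $\gamma$ \cite{EKK26,LM26}. Separately, linear sketches of size $\tO(n/\gamma^2)$ give non-private cut sparsifiers in one pass \cite{AGM12b,KLMMS14}.

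The obvious ways of combining these solutions fail. If we apply randomized response first, the graph becomes dense, and sparsifying it adds error $\gamma n^2$. If we sparsify first, one retained edge may stand for $m/n$ of the $m$ original edges, up to logarithmic factors. Hiding an edge of that weight multiplies an additive error of $n$ by $m/n$, which is no better than releasing the empty graph. There is also reason for caution, since for some problems privacy provably requires exponentially more space \cite{DSWZ23,ELM26}.

In this paper we show that cut release is not such a problem. Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Privacy & Relative error & Additive error & Access to the graph\\ \hline
\cite{GRU12} & $(\eps,0)$ & $0$ & $n^{3/2}/\eps$ & offline\\ \hline
\cite{EKKL20} & $(\eps,\delta)$ & $0$ & $\sqrt{mn/\eps}$ & offline\\ \hline
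\cite{ACD25} & $(\eps,\delta)$ & $\gamma$ & $n^{5/4+o(1)}$ $(*)$ & offline\\ \hline
\cite{EKK26} & $(\eps,\delta)$ & $\gamma$ & $n$ $(*)$ & offline\\ \hline
\cite{LM26} & $(\eps,\delta)$ & $\gamma$ & $n/(\eps\gamma)$ & offline\\ \hline
\cite{AGM12b,KLMMS14} & none & $\gamma$ & $0$ & one pass, space $n/\gamma^2$\\ \hline
This paper & $(\eps,\delta)$ & $\gamma$ & $|S|/(\eps\gamma)$ & one pass, space $n/\gamma^2$\\ \hline
\end{tabular}
\caption{Polynomial-time algorithms that approximate all cuts $S$ simultaneously. Polylogarithmic factors are omitted. Entries marked $(*)$ are for constant $\eps$ and $\gamma$.}
\label{tab}
\end{table}

\subsection{Our Results and Techniques}

The model is defined in Section~\ref{sec:prelim}. Throughout, $\tO$ hides powers of $\log(n/\delta)$.

\begin{theorem}\label{thm:main}
Let $\gamma,\eps\in(0,1]$ and $\delta\in(0,1/2]$. There is a polynomial-time, $(\eps,\delta)$-differentially private algorithm that makes one pass over a dynamic stream defining a graph $G$ on a set $V$ of $n$ vertices, and uses $\tO(n/\gamma^2)$ space in total. It outputs a graph $H$ on $V$ with nonnegative weights and $\tO(n/\gamma^2)$ edges such that, with probability at least $1-\delta$,
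\[
|\cut_H(S)-\cut_G(S)|\le\gamma\,\cut_G(S)+\tO\!\left(\frac{|S|}{\eps\gamma}\right)\qquad\text{for all }S\subseteq V.
\]
\end{theorem}

Up to polylogarithmic factors, the space is optimal even without privacy, and the error matches the offline lower bounds (Remark~\ref{rem:opt}). We know of no earlier private algorithm, of any running time, that achieves relative error $\gamma$ and additive error $O(n^{3/2})$ for all cuts in one pass and $\tO(n)$ space. Our logarithmic factors are large, and we have not optimized them. The proof has three parts.

\paragraph{An IDC with a spectral guarantee.}
A multiplicative weights hypothesis has $n^2$ entries. After $\tO(1/\gamma^2)$ rank-1 updates, however, it is described by $\tO(n/\gamma^2)$ numbers, which is exactly our budget. The difficulty is that an IDC normally has error proportional to the weight of the whole database. In a reweighted sample, that error swamps the small cuts. We therefore ask more of the distinguisher. Along with a query, it must return a set of indices on which the hypothesis is correct in a weighted spectral norm, and the query must be good whenever that set omits much weight. So either the IDC makes progress, or we can freeze the hypothesis on most of the matrix and start again on the remainder (Sections~\ref{sec:def} and~\ref{sec:release}).

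\paragraph{A distinguisher without an incoherence assumption.}
Noisy power iteration is private as long as the iterates have bounded coordinates. We delete every coordinate that grows too large, and each deletion contributes to a good query. The matrix being iterated now changes over time, but its norm can only decrease. Hence the norm is almost constant over some long stretch of steps, and we show that on such a stretch the iteration still amplifies a top eigenvector. It follows that the surviving submatrix has small norm (Section~\ref{sec:power}).

\paragraph{A public change of basis.}
Suppose we have already released a constant-factor approximation of the graph. Its hierarchical decomposition is a public family of $\tO(n)$ vertex sets. In the basis given by these sets, small spectral error implies small relative error on every cut. The same family tells us which edges to sample, and a linear sketch returns exactly that sample. Because the family is public, one edge of the input affects at most one edge of the sample. We obtain the coarse approximation by adding a heavy star to the graph and repeatedly halving its weight (Section~\ref{sec:synth}).

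\subsection{Related Work}

The IDC framework of \cite{GRU12} abstracts, among other mechanisms, private multiplicative weights \cite{HR10}. Blocki, Blum, Datta and Sheffet \cite{BBDS12} studied private cut release with relative error. Eli\'a\v{s}, Kapralov, Kulkarni and Lee \cite{EKKL20} obtained nearly optimal purely additive error in polynomial time. With relative error, the $n^{3/2}$ barrier for efficient algorithms was broken by Aamand et al.\ \cite{ACD25}, who used an expander decomposition to turn additive error into relative error. Our hierarchical decomposition plays a similar role. Further progress \cite{FLP26,EKK26} led to the bound $O(n\log n/(\eps\gamma))$ of Liu and Meng \cite{LM26}, which also uses multiplicative weights. On balanced cuts their bound is better than ours by logarithmic factors.

Private cut release from streams was studied in \cite{UUA21,LUZ24}, without a nearly linear space bound. Epasto, Liu, Mukherjee and Zhou \cite{ELMZ24} gave small-space algorithms for the continual release of other graph statistics, such as core numbers and densest subgraphs.

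We borrow several ideas. Freezing the accurate part of a hypothesis and restarting on a remainder of half the mass comes from the PREM mechanism of Ghazi et al.\ \cite{GGK25}, whose running time is polynomial in the number of queries. Private power iteration, with error depending on coherence, is due to Hardt and Roth \cite{HR13} and was refined by Hardt and Price \cite{HP14}. That a matrix of small cut norm has a large submatrix of small spectral norm follows from Grothendieck factorization (see \cite{Tro09}). Our distinguisher is a private, small-space form of that statement.

On the streaming side, we use the incidence sketches of Ahn, Guha and McGregor \cite{AGM12a} and a chain of regularizers as in \cite{LMP13,KLMMS14}. We also use R\"acke's decompositions \cite{Rac02,RST14,Pen16} and Indyk's way of applying Nisan's generator \cite{Ind06}. Our rounding step is the matrix hyperbolic cosine method \cite{WX08,Zou12}.

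\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graphs, Cuts and Streams.}
The vertex set $V$ is public and ordered, and $n=|V|\ge2$. The data universe is $\X=\binom V2\times[u]$, so each pair of vertices has $u$ labelled parallel edges available. Simple graphs are the case $u=1$. An input graph is a set $G\subseteq\X$, and two graphs are \emph{adjacent} if they differ in at most one element. For a possibly weighted graph $G$, we write $\cut_G(S)$ for the total weight of the edges that \emph{cross} $S$, that is, have exactly one endpoint in $S$.

A \emph{dynamic stream} starts from the empty graph, and at each step inserts an absent element of $\X$ or deletes a present one. It defines the graph that remains at the end.

\begin{definition}[Differential Privacy \cite{DMNS06}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal A(\pi)\in O]\le e^\eps\Pr[\mathcal A(\pi')\in O]+\delta$
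for all sets $O$ of outputs and all streams $\pi,\pi'$ that define adjacent graphs.
\end{definition}

The curator is trusted, so only the output has to be private. We assume that $u$, $1/\gamma$, $1/\eps$ and $\log(1/\delta)$ are at most polynomial in $n$. The state kept during the pass is a bit string. After the pass we adopt the usual idealization of exact arithmetic and exact Gaussian samples, and charge one word of space for each stored number.

An algorithm is \emph{$\xi$-zCDP} for an adjacency relation if, for all adjacent inputs and all $a>1$, the R\'enyi divergence of order $a$ between the two output distributions is at most $\xi a$.

\begin{theorem}[\cite{BS16}]\label{thm:zcdp}
Adding standard Gaussian noise to each coordinate of a function with $\ell_2$-sensitivity $b$ is $(b^2/2)$-zCDP. The parameters add under adaptive composition and are preserved by post-processing. For every $\beta>0$, $\xi$-zCDP implies $(\xi+2\sqrt{\xi\ln(1/\beta)},\beta)$-differential privacy.
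\end{theorem}

\begin{theorem}[\cite{KLNRS08,BBG18}]\label{thm:amp}
Keeping each element independently with probability $q$ and then running a $(1,\beta)$-differentially private algorithm is $(\ln(1+q(e-1)),q\beta)$-differentially private.
\end{theorem}

\begin{theorem}[Matrix Bernstein \cite{Tro12}]\label{thm:bern}
Let $X_1,X_2,\dots$ be finitely many independent, symmetric, mean-zero $N\times N$ matrices with $\|X_i\|\le b$ and $\|\sum_i\E X_i^2\|\le v$. Then $\Pr[\|\sum_iX_i\|>\tau]\le2N\exp\big(-\frac{\tau^2/2}{v+b\tau/3}\big)$.
\end{theorem}

\begin{theorem}[\cite{Nis92}]\label{thm:nisan}
For $2\le R\le2^b$ there is a generator that expands a seed of $O(b\log R)$ bits into $R$ blocks of $b$ bits, with each block computable in polynomial time and $O(b\log R)$ space, and that has the following property. Consider any procedure, possibly non-uniform, that reads the blocks once and in order and keeps $b$ bits of state between blocks. Its final state is within total variation distance $2^{-b}$ of its final state on uniformly random blocks.
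\end{theorem}

\medskip\noindent\textbf{Weighted Matrices.}
Sections~\ref{sec:def}--\ref{sec:power} concern symmetric $N\times N$ matrices and public weights $c_1,\dots,c_N\ge1$. Write $C=\mathrm{diag}(c)$, $c(W)=\sum_{f\in W}c_f$, $\Sigma=c([N])$ and $\Wc=[N]\setminus W$. Let $\langle x,y\rangle_c=x^TCy$, with norm $\|x\|_c$. The \emph{relative norm} of a symmetric matrix $\Delta$ is
\[
\rel\Delta=\max_{x\ne0}\frac{|x^T\Delta x|}{\|x\|_c^2}=\|C^{-1/2}\Delta C^{-1/2}\|.
\]
The \emph{mass} of $\Delta$ is $\sum_{f,g}|\Delta_{fg}|$. Since $c_f\ge1$, the mass is at least $\rel\Delta$. For $\Omega\subseteq[N]^2$, we write $\Delta_\Omega$ for $\Delta$ with the entries outside $\Omega$ set to zero.

A symmetric matrix $A$ is \emph{$c$-bounded} if its entries are nonnegative and each row $f$ sums to at most $c_f$. In that case $|x^TAx|\le\sum_{f,g}A_{fg}(x_f^2+x_g^2)/2\le\|x\|_c^2$, so $\rel A\le1$.

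Symmetric matrices $A,A'$ are \emph{$\ell$-adjacent} if
\[
\sum_f\Big(\frac1{c_f}\sum_g|A_{fg}-A'_{fg}|\Big)^2\le\ell^2.
\]
Then $\|C^{-1}(A-A')x\|_2\le\ell\|x\|_\infty$ for all $x$. Moreover, $A_\Omega$ and $A'_\Omega$ are $\ell$-adjacent for every symmetric $\Omega$.

\section{Certifying Distinguishers}\label{sec:def}

Our first goal is to release a $c$-bounded matrix with error $\tau$ in relative norm and failure probability $\beta$, where $\tau,\beta\in(0,1)$. Fix a sufficiently large absolute constant $C_0$, and set
\[
L=\Big\lceil C_0\ln\frac{2\Sigma}{\tau\beta}\Big\rceil,\qquad\theta=\frac\tau{3L}.
\]

In \cite{GRU12}, a distinguisher looks for a query on which the hypothesis and the database disagree. We also require it to say where they agree.

\begin{definition}[Certifying Distinguisher]\label{def:dist}
Consider an algorithm that takes a private symmetric matrix $A$ and a public symmetric matrix $\widehat A$, and outputs a set $W\subseteq[N]$ and vectors $s,y\in[-1,1]^N$. It is a \emph{$(\kappa,\beta_0)$-certifying distinguisher} if, whenever $\Delta=A-\widehat A$ has mass at most $2\Sigma$, with probability at least $1-\beta_0$ both of the following hold:
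\begin{enumerate}
\item $\rel{\Delta_{W\times W}}\le2\theta$;
\item $s^T\Delta y\ge\theta\,c(\Wc)/\kappa$.
\end{enumerate}
\end{definition}

The distinguisher may thus decline to certify some indices, but only by producing a rank-1 query whose error is proportional to their weight.

\section{Matrix Release from Certifying Distinguishers}\label{sec:release}

Algorithm~\ref{alg:release} works in phases. In each phase it runs the multiplicative weights IDC on the set $\Omega$ of entries that are not yet frozen. The number $m$ is a public upper bound on the mass of those entries.

\begin{algorithm}[h]
\caption{Matrix Release}\label{alg:release}
\textbf{Input:} a symmetric matrix $A$ and a $(\kappa,\beta_0)$-certifying distinguisher, with $\kappa\ge1$.\\
\textbf{Parameters:} $\alpha=\theta/(4\kappa)$ and $B=\lceil4L/\alpha^2\rceil$.\\
Set $\Omega=[N]^2$, $m=\Sigma$ and $\widehat M=0$. While $m>\theta$, run the following phase.
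\begin{enumerate}
\item Set $Y=0$. Repeat the following at most $B+1$ times, and abort if step 2 is not reached.
\begin{enumerate}
\item Let $\widehat A_{fg}=m\,e^{Y_{fg}}\big/\big(1+\sum_{(f',g')\in\Omega}e^{Y_{f'g'}}\big)$ for $(f,g)\in\Omega$, and $\widehat A_{fg}=0$ otherwise.
\item Run the distinguisher on $(A_\Omega,\widehat A)$ to obtain $(W,s,y)$.
\item If $c(\Wc)\le m/4$, go to step 2. Otherwise add $\frac\alpha4(sy^T+ys^T)$ to $Y$.
\end{enumerate}
\item Add $\widehat A_{W\times W}$ to $\widehat M$, remove $W\times W$ from $\Omega$, and halve $m$.
\end{enumerate}
\textbf{Output:} $\widehat M$.
\end{algorithm}

There are at most $\log_2(\Sigma/\theta)+1\le L$ phases. The objects $Y$, $\widehat A$, $\widehat M$ and $\Omega$ are never written out. For each phase we store the pairs $(s,y)$, the normalizing constant and the final set $W$. This takes $O(LBN)$ words, and any entry can be recomputed from them.

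\subsection{Privacy Analysis}

\begin{theorem}\label{thm:relpriv}
If the distinguisher is $\xi_0$-zCDP for $\ell$-adjacent matrices, then Algorithm~\ref{alg:release} is $L(B+1)\xi_0$-zCDP for $\ell$-adjacent matrices.
\end{theorem}
\begin{proof}
The input is used only in step 1(b), at most $L(B+1)$ times. In each call, $\Omega$ and $\widehat A$ are symmetric and are determined by earlier outputs of the distinguisher. Restriction to $\Omega$ preserves $\ell$-adjacency, so Theorem~\ref{thm:zcdp} applies.
\end{proof}

\subsection{Utility Analysis}

\begin{theorem}\label{thm:relutil}
If $A$ is $c$-bounded, then with probability at least $1-L(B+1)\beta_0$, Algorithm~\ref{alg:release} does not abort and $\rel{A-\widehat M}\le\tau$.
\end{theorem}
\begin{proof}
Both $A_\Omega$ and $\widehat A$ have mass at most $\Sigma$. So, with the stated probability, every call to the distinguisher has both properties of Definition~\ref{def:dist}. Assume this.

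In each phase, $A_\Omega$ has mass at most $m$. This holds at the start. After step 2, every entry left in $\Omega$ has its row or its column in $\Wc$. These entries have mass at most $2c(\Wc)$, which is at most half the old value of $m$.

Next we show that no phase aborts, by the usual potential argument \cite{HR10,GRU12}. View $A_\Omega/m$ and $\widehat A/m$ as probability distributions $p^*$ and $p$ on $\Omega\cup\{\bot\}$, with the missing mass placed on $\bot$. Initially $p$ is uniform, so $\mathrm{KL}(p^*\|p)\le\ln(N^2+1)\le L$. An update multiplies $p$ by $e^{\alpha Q/2}$ and renormalizes, where $Q_{fg}=(s_fy_g+y_fs_g)/2\in[-1,1]$ and $Q_\bot=0$. It occurs only when $c(\Wc)>m/4$, and then property 2 gives
\[
\E_{p^*}Q-\E_pQ=\frac{s^T(A_\Omega-\widehat A)y}m\ge\alpha.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, the divergence decreases by
\[
\frac\alpha2\E_{p^*}Q-\ln\E_pe^{\alpha Q/2}\ \ge\ \frac\alpha2\big(\E_{p^*}Q-\E_pQ\big)-\frac{\alpha^2}4\ \ge\ \frac{\alpha^2}4.
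\]
Hence a phase makes at most $B$ updates, and reaches step 2.

Finally, $A-\widehat M$ is the sum of one matrix $(A_\Omega-\widehat A)_{W\times W}$ from each phase and of the final $A_\Omega$. By property 1, each of the former has relative norm at most $2\theta$. The latter has mass at most $\theta$. The total is at most $(2L+1)\theta\le\tau$.
\end{proof}

\section{A Certifying Distinguisher Based on Power Iteration}\label{sec:power}

Let $\Delta=A-\widehat A$ and $P=\theta^{-1}C^{-1}\Delta$. The operator $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_c$, and its operator norm in that inner product is $\rel\Delta/\theta$. Algorithm~\ref{alg:dist} builds sets $W_0\supseteq W_1\supseteq\cdots$. We write $\Pi_t$ for the coordinate projection onto $W_t$, and $\mathrm{clip}$ for coordinatewise truncation to $[-4L^2,4L^2]$. Every trial restarts with fresh noise, so its noise is independent of the sets it uses.

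\begin{algorithm}[h]
\caption{Power Iteration with Deletions}\label{alg:dist}
Set $W_0=[N]$ and $D=32L^4$. For stages $t=1,\dots,D$:
\begin{enumerate}
\item Run $L$ independent \emph{trials}. A trial draws independent standard Gaussian vectors $g_0,\dots,g_t\in\R^N$ and computes
\[
x_0=g_0,\qquad x_{i+1}=P\,\mathrm{clip}(\Pi_ix_i)+g_{i+1}\quad(0\le i<t).
\]
It \emph{flags} the set $R=\{f\in W_{t-1}:|x_t(f)|>2L\}$.
\item Obtain $W_t$ from $W_{t-1}$ by removing every index flagged in this stage.
\end{enumerate}
Among all $DL$ trials, select one that maximizes $c(R)$, and let $t$ be its stage.\\
\textbf{Output:} $W=W_D$; the vector $s$ equal to $\mathrm{sign}(x_t)$ on $R$ and $0$ elsewhere; and $y=\mathrm{clip}(\Pi_{t-1}x_{t-1})/(4L^2)$.
\end{algorithm}

\begin{theorem}\label{thm:dist}
Algorithm~\ref{alg:dist} is $O(L^{13}\ell^2/\theta^2)$-zCDP for $\ell$-adjacent matrices, and it is a $(128L^6,e^{-L/2})$-certifying distinguisher. Given access to the entries of $\Delta$, it runs in polynomial time with $O(N)$ words of space.
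\end{theorem}

\begin{proof}
The algorithm computes at most $LD^2$ noisy products, each with $\ell_2$-sensitivity at most $4L^2\ell/\theta$. Theorem~\ref{thm:zcdp} gives the privacy bound. For the space bound, it suffices to store the removal time of each index, the current iterates, and the best pair $(s,y)$ so far.

For accuracy we first analyze the algorithm with $\mathrm{clip}$ replaced by the identity. Given $W_0,\dots,W_{i-1}$, the vector $x_i$ of a fresh trial is then a centered Gaussian. Let $\sigma_i(f)$ be the standard deviation of $x_i(f)$. It depends only on $W_0,\dots,W_{i-1}$, and $\sigma_0(f)=1$.

\begin{claim}\label{clm:good}
With probability at least $1-e^{-L/2}$, all of the following hold for the unclipped algorithm.
\begin{enumerate}
\item[(a)] Every coordinate of every noise vector has absolute value at most $L$.
\item[(b)] In every trial, $|x_i(f)|\le L\sigma_i(f)$ for all $i$ and $f$.
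\item[(c)] $\sigma_t(f)\le4L$ for all $t\le D$ and all $f\in W_t$.
\end{enumerate}
\end{claim}
\begin{proof}
Conditioned on the earlier stages, each inequality in (a) and (b) fails with probability at most $2e^{-L^2/2}$. There are at most $2NLD(D+1)$ of them. For (c), condition on the stages before $t$, and suppose that $f\in W_{t-1}$ has $\sigma_t(f)>4L$. A trial fails to flag $f$ with probability at most $4L/(\sqrt{2\pi}\,\sigma_t(f))<1/2$. So $f$ survives the stage with probability at most $2^{-L}$. The total failure probability is at most $4NLD(D+1)e^{-L^2/2}+ND2^{-L}$. This is at most $e^{-L/2}$, because $N\le\Sigma$ and $C_0$ is large.
\end{proof}

Assume (a)--(c). By (b) and (c), every vector $\Pi_ix_i$ that gets multiplied by $P$ lies in $[-4L^2,4L^2]^N$. So the actual algorithm, run with the same noise, behaves identically. It remains to check the two properties in Definition~\ref{def:dist}.

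\medskip\noindent\emph{Property 2.}
In the selected trial, $x_t=4L^2Py+g_t$. For $f\in R$, (a) gives $4L^2s_f(Py)_f\ge2L-L$, that is, $s_f(\Delta y)_f\ge\theta c_f/(4L)$. The flagged sets of the $32L^5$ trials cover $\Wc$. Therefore
\[
s^T\Delta y\ge\frac{\theta\,c(R)}{4L}\ge\frac{\theta\,c(\Wc)}{128L^6}.
\]

\noindent\emph{Property 1.}
Regard $W_0,\dots,W_D$ as fixed sets satisfying (c). In this part, operator norms and adjoints refer to $\langle\cdot,\cdot\rangle_c$. Put $P_t=\Pi_tP\Pi_t$ and $\nu_t=\|P_t\|$. We must show that $\nu_D\le2$, so suppose that $\nu_D>2$.

The sequence $\nu_t$ is nonincreasing, and $\nu_0\le2\Sigma/\theta\le e^L$. Let $\zeta=1/(32L^2)$, and split the $D$ stages into $32L^3$ stretches of length $L$. If $\nu$ fell by a factor $1-\zeta$ on every stretch, we would have $\nu_D\le e^{-L}\nu_0\le1$. So there is a $t\le D-L$ with
\[
\nu_{t+L}\ge(1-\zeta)\nu_t.
\]
Let $v$ be an eigenvector of $P_{t+L}$ with $\|v\|_c=1$ and eigenvalue $\mu$, where $|\mu|=\nu_{t+L}$. It is supported on $W_{t+L}$. For $t\le i\le t+L$ we therefore have $\langle v,P_iv\rangle_c=\mu$, and so
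\[
\|P_iv-\mu v\|_c^2=\|P_iv\|_c^2-\mu^2\le\nu_t^2-\mu^2\le2\zeta\nu_t^2=\Big(\frac{\nu_t}{4L}\Big)^2.
\]
Thus $v$ is nearly an eigenvector of every operator in the stretch. Let $\Psi=P_{t+L-1}\cdots P_{t+1}P_t$. Telescoping,
\[
\Psi v-\mu^Lv=\sum_{j=0}^{L-1}\mu^j\,P_{t+L-1}\cdots P_{t+j+1}\,(P_{t+j}v-\mu v),
\]
which has norm at most $\nu_t^L/4$. Also $|\mu|^L\ge(1-L\zeta)\nu_t^L\ge\frac34\nu_t^L$. Hence
\[
\|\Psi^*v\|_c\ge|\langle v,\Psi v\rangle_c|\ge\nu_t^L/2.
\]

Now consider a new unclipped trial of length $t+L$ that uses these fixed sets. The number $\langle v,x_{t+L}\rangle_c$ is a linear function of the independent vectors $g_0,\dots,g_{t+L}$. Because the sets are nested, the term involving $g_t$ is
\[
\langle v,P\Pi_{t+L-1}\cdots P\Pi_tg_t\rangle_c=\langle v,\Psi g_t\rangle_c=\langle\Psi^*v,g_t\rangle_c.
\]
Using $c_f\ge1$ and $\nu_t>2$, we get
\[
\E\langle v,x_{t+L}\rangle_c^2\ge\sum_fc_f^2(\Psi^*v)_f^2\ge\|\Psi^*v\|_c^2>4^L/4.
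\]
On the other hand, by Cauchy--Schwarz and (c),
\[
\E\langle v,x_{t+L}\rangle_c^2\le\sum_{f\in W_{t+L}}c_f\,\sigma_{t+L}(f)^2\le16L^2\Sigma.
\]
So $4^L<64L^2\Sigma$, which contradicts the choice of $L$.
\end{proof}

With $\kappa=128L^6$ we have $B=L^{O(1)}/\tau^2$ and $L(B+1)e^{-L/2}\le\beta$. Theorems~\ref{thm:relpriv}, \ref{thm:relutil} and~\ref{thm:dist} now combine as follows.

\begin{corollary}\label{cor:matrix}
Algorithm~\ref{alg:release}, run with Algorithm~\ref{alg:dist}, is $(L^{O(1)}\ell^2/\tau^4)$-zCDP for $\ell$-adjacent symmetric matrices. Given access to the entries of $A$, it runs in polynomial time with $NL^{O(1)}/\tau^2$ words of space. If $A$ is $c$-bounded, then $\rel{A-\widehat M}\le\tau$ with probability at least $1-\beta$.
\end{corollary}

\section{Results for Synthetic Data}\label{sec:synth}

We first express cuts in a basis where Corollary~\ref{cor:matrix} gives relative error. We then convert the released matrix into a sparse graph. Finally, we show how to run the whole construction from a sketch.

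\subsection{From Cuts to Bounded Matrices}

Let $r$ be a new vertex, and let $K$ be a weighted graph on $V^+=V\cup\{r\}$ in which every nontrivial cut has weight at least $1$. We regard graphs on $V$ as graphs on $V^+$ in which $r$ is isolated.

\begin{definition}[Frame]
An \emph{$h$-family} is an indexed family $\F$ of nonempty proper subsets of $V^+$ that includes all singletons, and in which each vertex lies in at most $h$ sets. It is a \emph{$\Gamma$-frame for $K$} if for every $S\subseteq V^+$ there are $z_F\in\{-1,0,1\}$ such that
\[
\mathbf 1_S-\sum_{F\in\F}z_F\mathbf 1_F\ \text{ is constant on }V^+,\qquad\text{and}\qquad\sum_{F\in\F}|z_F|\,\cut_K(F)\le\Gamma\,\cut_K(S).
\]
\end{definition}

\begin{theorem}[\cite{RST14,Pen16}]\label{thm:racke}
Given a connected graph $K$ on $n$ vertices with polynomially bounded integer weights, one can compute in nearly linear time a rooted tree of height $O(\log n)$, whose leaves are the vertices of $K$, such that the following holds with high probability. Give each tree edge the capacity $\cut_K(F)$, where $F$ is the set of leaves below it. Then for every $S$, the leaves in $S$ can be separated from the other leaves by removing tree edges of total capacity at most $\mathrm{polylog}(n)\cdot\cut_K(S)$.
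\end{theorem}

\begin{lemma}\label{lem:frame}
There are $h=O(\log n\log(2/\beta))$ and $\Gamma=\mathrm{polylog}(n)$ with the following property. If $K$ has total weight $\mathrm{poly}(n)$, then $O(\log(2/\beta))$ runs of a nearly linear-time algorithm produce a family $\F$ that is always an $h$-family, and is a $\Gamma$-frame for $K$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Round the weights up to multiples of $(n+1)^{-2}$, which at most doubles each cut, and scale them to integers. Run Theorem~\ref{thm:racke} independently $O(\log(2/\beta))$ times, discarding any run that exceeds the time or height bound. Let $\F$ consist of the singletons and the leaf sets, other than $V^+$, of all nodes of all the trees. With probability at least $1-\beta$, some tree has the stated property.

A cut of that tree separating $S$ from its complement gives a $0/1$ labelling of the nodes that equals $\mathbf 1_S$ on the leaves and changes only across removed edges. For each non-root node, with leaf set $F$, let $z_F$ be its label minus its parent's label. Set all other coefficients to zero. Summing along a path from the root to a leaf gives the first condition, with any terms for $F=V^+$ absorbed into the constant. The capacity bound gives the second.
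\end{proof}

Fix an $h$-family $\F$. Our matrices are indexed by $\F\times\{+,-\}$, so $N\le2h(n+1)$. The weights are
\[
c_{(F,+)}=c_{(F,-)}=8h\,\cut_K(F).
\]
For an edge $e$ with endpoints $v<v'$ in $V$, define $a_e\in\{0,1\}^N$ as follows. Set $a_e(F,+)=1$ if $F$ contains $v$ but not $v'$, and $a_e(F,-)=1$ if $F$ contains $v'$ but not $v$. All other entries are zero. This vector has between $1$ and $2h$ nonzero entries. For a graph $G$ on $V$ with nonnegative weights $w_e$, let
\[
M(G)=\sum_ew_e\,a_ea_e^T.
\]

\begin{lemma}\label{lem:basis}
\emph{(a)} If $\cut_G(F)\le4\,\cut_K(F)$ for all $F\in\F$, then $M(G)$ is $c$-bounded.

\emph{(b)} If $\F$ is a $\Gamma$-frame for $K$, then for all graphs $G,H$ on $V$ and all $S\subseteq V$,
\[
|\cut_H(S)-\cut_G(S)|\le16h\Gamma\,\rel{M(H)-M(G)}\,\cut_K(S).
\]
\end{lemma}
\begin{proof}
Row $(F,\pm)$ of $M(G)$ sums to at most $2h\,\cut_G(F)$, which proves (a). For (b), take the coefficients $z_F$ for $S$ and set $x(F,\pm)=\pm z_F$. For an edge $e$ with endpoints $v<v'$,
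\[
a_e^Tx=\sum_Fz_F\big(\mathbf 1_F(v)-\mathbf 1_F(v')\big)=\mathbf 1_S(v)-\mathbf 1_S(v').
\]
So $x^TM(G)x=\cut_G(S)$, and likewise for $H$. Finally, $\|x\|_c^2=16h\sum_F|z_F|\cut_K(F)\le16h\Gamma\,\cut_K(S)$.
\end{proof}

\subsection{From Matrices to Sparse Graphs}

In \cite{GRU12}, noisy answers are turned into a graph by a linear program with a variable for each pair of vertices. We cannot store that many variables, so we add edges greedily instead.

\begin{lemma}\label{lem:round}
There is a polynomial-time algorithm that, given $\F$, $c$ and access to the entries of a symmetric matrix $\widehat M$, outputs a graph $H$ on $V$ with nonnegative weights. Its space and the number of edges of $H$ are $O(N\log N/\tau^2)$. If there exists a graph $G$ such that $M(G)$ is $c$-bounded and $\rel{M(G)-\widehat M}\le\tau$, then $\rel{M(H)-\widehat M}\le4\tau$.
\end{lemma}
\begin{proof}
Put $b_e=C^{-1/2}a_e$ and $M_1=C^{-1/2}\widehat MC^{-1/2}$. The \emph{candidates} are the zero matrix and the matrices $X_e=Nb_eb_e^T/\|b_e\|_2^2$ for $e\in\binom V2$. Let
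\[
\eta=\frac\tau{2N},\qquad k=\Big\lceil\frac{\ln(2N)}{\eta\tau}\Big\rceil,\qquad\Phi(Z)=\tr\cosh(\eta Z).
\]
Start from $Z=0$. In each of $k$ steps, replace $Z$ by $Z+X-M_1$, where the candidate $X$ minimizes the new value of $\Phi$ to within a factor $e^{\eta\tau}$. Whenever $X_e$ is chosen, add weight $N/(k\|b_e\|_2^2)$ to the edge $e$ of $H$. At the end, $\rel{M(H)-\widehat M}=\|Z\|/k$.

To see that a good candidate always exists, let $G$ have weights $w_e$ and put $M_0=\sum_ew_eb_eb_e^T$. Then $\|M_0\|\le1$, so $\tr M_0\le N$. Let $X$ equal $X_e$ with probability $w_e\|b_e\|_2^2/N$, and zero with the remaining probability. Then $\E X=M_0$ and $\E X^2=NM_0$. Since $\|M_0-M_1\|\le\tau$ and $N\ge2$,
\[
\|X-M_1\|\le2N,\qquad\E(X-M_1)^2=\E X^2-M_0^2+(M_0-M_1)^2\preceq2N\cdot\mathrm{Id}.
\]
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\[
\E e^{\pm\eta(X-M_1)}\preceq(1+\eta\tau+2N\eta^2)\,\mathrm{Id}\preceq e^{2\eta\tau}\,\mathrm{Id}.
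\]
The Golden--Thompson inequality $\tr e^{Z_1+Z_2}\le\tr(e^{Z_1}e^{Z_2})$ now gives $\E\,\Phi(Z+X-M_1)\le e^{2\eta\tau}\Phi(Z)$. Each step therefore multiplies $\Phi$ by at most $e^{3\eta\tau}$. At the end, $\frac12e^{\eta\|Z\|}\le\Phi(Z)\le Ne^{3\eta\tau k}$, so $\|Z\|/k\le4\tau$.

The same bound shows that $\eta\|Z+X-M_1\|=O(\log N)$ at every step and for every candidate. As $\Phi\ge1$, a Taylor polynomial of degree $O(\log(N/\tau))$ evaluates $\Phi$ accurately enough. We compute the trace of this polynomial one basis vector at a time, recomputing entries of $Z$ from the list of chosen edges. This needs $O(N)$ words beyond the list.
\end{proof}

\subsection{The Streaming Algorithm}

We assume $\gamma\le1/4$ and prove Theorem~\ref{thm:main} with relative error $3\gamma$. Rescaling $\gamma$ then gives the theorem as stated. Let $q\in(\eps/4,\eps/2]$ be a power of two, and set
\[
I=\Big\lceil\log_2\frac{nu}\gamma\Big\rceil,\qquad\beta=\frac\delta{17I},\qquad\tau=\frac\gamma{144h\Gamma},\qquad\rho=\Big\lceil\frac{\log_2^{C_1}(n/\delta)}{\gamma^2}\Big\rceil,
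\]
\[
\lambda_i=2^{I-i}\rho\quad(0\le i\le I),\qquad U=2(|\X|+n\lambda_0),\qquad J=\lceil\log_2U\rceil.
\]
Here $h$ and $\Gamma$ come from Lemma~\ref{lem:frame}, and $C_1$ is a sufficiently large constant. Every call to Algorithm~\ref{alg:release} will have $\Sigma\le8hUN$, and hence $L=O(C_1\log(n/\delta))$. So any fixed polynomial in $L$, $h$, $\Gamma$ and $I$ is at most $\rho\gamma^2$ once $C_1$ is large enough.

We use Reed--Solomon syndromes for sparse recovery. Identify $\X$ with a set of nonzero elements of a prime field of odd order $O(|\X|)$. The \emph{syndrome} of a vector $\omega$ indexed by $\X$ is $(\sum_{e\in\X}\omega_e\,e^k)_{0\le k<16\rho}$. It is linear in $\omega$. If $\omega$ has at most $8\rho$ nonzero entries, the Berlekamp--Massey algorithm recovers its support from the syndrome in polynomial time, storing $O(\rho)$ field elements.

Algorithm~\ref{alg:stream} is stated with independent random bits for each element of $\X$. We remove the need to store them at the end of the proof.

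\begin{algorithm}[h]
\caption{Private Cut Sparsification in One Pass}\label{alg:stream}
\textbf{Randomness.} Each $e\in\X$ is \emph{kept} with probability $q$. For each $i\in[I]$ it has a level $\lev_i(e)\in\{0,\dots,J\}$ with $\Pr[\lev_i(e)\ge j]=2^{-j}$. These choices are independent. Let $G'$ be the set of kept edges of $G$, and let $G_{i,j}=\{e\in G':\lev_i(e)\ge j\}$.

\smallskip
\textbf{During the pass.} For all $v\in V$, $i$ and $j$, maintain the syndrome of the signed incidence vector of $v$ in $G_{i,j}$. This vector is $+1$ on edges whose smaller endpoint is $v$, is $-1$ on edges whose larger endpoint is $v$, and is $0$ elsewhere.

\smallskip
\textbf{After the pass.} Let $H_0$ be empty. For rounds $i=1,\dots,I$:
\begin{enumerate}
\item Let $K$ be $H_{i-1}$ together with an edge of weight $\lambda_i$ from $r$ to each $v\in V$. Abort if $K$ has total weight above $U$. Compute $\F$ by Lemma~\ref{lem:frame}, and the weights $c$.
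\item For $F\in\F$, let $j_F=\lfloor\log_2(\cut_K(F)/\rho)\rfloor$. For $e\in\X$, let $j(e)=\min\{j_F:e\text{ crosses }F\}$.
\item For each $F\in\F$, add up the $(i,j_F)$-syndromes of the vertices in $F\cap V$, and decode the sum. Let $\widetilde G$ be the union of the decoded sets, with weight $2^{j(e)}$ on each edge $e$.
\item Apply Corollary~\ref{cor:matrix} to $M(\widetilde G)$ to obtain $\widehat M$.
\item Apply Lemma~\ref{lem:round} to $\widehat M$ to obtain $H_i$.
\end{enumerate}
\textbf{Output:} $H=H_I/q$, or the empty graph if any step aborts.
\end{algorithm}

Every $F\in\F$ is crossed by an edge at $r$, so $\rho\le\lambda_i\le\cut_K(F)\le U$. Thus $0\le j_F\le J$. In step 3, the edges inside $F$ cancel. The sum is therefore the syndrome of a vector whose support is the set of edges of $G_{i,j_F}$ that cross $F$.

Define the \emph{ideal algorithm} to be Algorithm~\ref{alg:stream} with step 3 replaced by
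\begin{equation}\label{eq:sample}
\widetilde G=\{e\in G':\lev_i(e)\ge j(e)\},\qquad\text{with weight }2^{j(e)}\text{ on }e.
\end{equation}
The two algorithms agree as long as each $F$ is crossed by at most $8\rho$ edges of $G_{i,j_F}$. We analyze the ideal algorithm first, treating $G'$ as its input.

\begin{lemma}[Privacy]\label{lem:priv}
The ideal algorithm is $(1,\beta)$-differentially private as a function of $G'$.
\end{lemma}
\begin{proof}
Fix all the levels. In round $i$, the objects $K$, $\F$, $c$ and $j(\cdot)$ depend only on $H_{i-1}$ and fresh coins, so fix them as well. By \eqref{eq:sample}, adding an edge $e$ to $G'$ changes $M(\widetilde G)$ by $0$ or by $2^{j(e)}a_ea_e^T$. The latter matrix has at most $2h$ nonzero rows. If row $f=(F,\pm)$ is nonzero, then $e$ crosses $F$, and the row sums to at most
\[
2h\cdot2^{j_F}\le\frac{2h\,\cut_K(F)}\rho=\frac{c_f}{4\rho}.
\]
So the two inputs to step 4 are $(\sqrt h/\rho)$-adjacent. By Corollary~\ref{cor:matrix} and composition, the $I$ rounds are $\xi$-zCDP with $\xi=IL^{O(1)}h/(\rho^2\tau^4)$. For large $C_1$ we have $\xi\le1/(16\ln(1/\beta))$, and Theorem~\ref{thm:zcdp} gives $(1,\beta)$-privacy. This holds for every value of the levels, and therefore for random levels.
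\end{proof}

\begin{lemma}[Utility]\label{lem:util}
Fix $G'$. With probability at least $1-3I\beta$, the ideal algorithm does not abort, agrees with Algorithm~\ref{alg:stream}, and satisfies
\begin{equation}\label{eq:inv}
|\cut_{H_i}(S)-\cut_{G'}(S)|\le\gamma\big(\cut_{G'}(S)+\lambda_i|S|\big)\qquad\text{for all }S\subseteq V\text{ and }0\le i\le I.
\end{equation}
\end{lemma}
\begin{proof}
For $i=0$, \eqref{eq:inv} holds because $\cut_{G'}(S)\le nu|S|\le\gamma\lambda_0|S|$. Assume that it holds for $i-1$. We show that round $i$ fails with probability at most $3\beta$.

Since $\lambda_{i-1}=2\lambda_i$ and $\gamma\le1/4$, every $S\subseteq V$ satisfies
\begin{equation}\label{eq:coarse}
\tfrac12\big(\cut_{G'}(S)+\lambda_i|S|\big)\le\cut_K(S)\le\tfrac32\big(\cut_{G'}(S)+\lambda_i|S|\big).
\end{equation}
Summing degrees, $K$ has total weight at most $\frac32|\X|+\frac54n\lambda_i\le U$, so step 1 does not abort. Replacing $F$ by its complement when $r\in F$, we also get $\cut_{G'}(F)\le2\,\cut_K(F)$ for every $F\in\F$. In particular, $M(G')$ is $c$-bounded. Except with probability $\beta$, the family $\F$ is a $\Gamma$-frame for $K$.

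Condition on $K$ and $\F$. The levels $\lev_i$ have not been used before, so they are still independent. We need three facts about the sample.

First, the number of edges of $G_{i,j_F}$ crossing $F$ is binomial with mean at most $2\,\cut_K(F)2^{-j_F}\le4\rho$. By a Chernoff bound it exceeds $8\rho$ with probability at most $e^{-4\rho/3}$. If this happens for no $F$, then step 3 decodes correctly.

Second, $\rho\,\cut_{\widetilde G}(F)/\cut_K(F)$ is a sum of independent $[0,1]$-valued variables with mean at most $2\rho$. It exceeds $4\rho$ with probability at most $e^{-2\rho/3}$. If this happens for no $F$, then $M(\widetilde G)$ is $c$-bounded by Lemma~\ref{lem:basis}(a).

Third, with $b_e=C^{-1/2}a_e$,
\[
C^{-1/2}\big(M(\widetilde G)-M(G')\big)C^{-1/2}=\sum_{e\in G'}\big(2^{j(e)}\mathbf 1[e\in\widetilde G]-1\big)b_eb_e^T.
\]
The terms are independent and centered. Each has norm at most
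\[
2^{j(e)}\|b_e\|_2^2\le\sum_{F:\ e\text{ crosses }F}\frac{2^{j_F}}{8h\,\cut_K(F)}\le\frac1{4\rho}.
\]
Their second moments sum to at most $\frac1{4\rho}\sum_{e\in G'}b_eb_e^T\preceq\frac1{4\rho}\mathrm{Id}$. By Theorem~\ref{thm:bern}, $\rel{M(\widetilde G)-M(G')}\le\tau$ except with probability $2Ne^{-\rho\tau^2}$.

For large $C_1$, these failure probabilities, summed over all $F$, total at most $\beta$. Except with a further probability $\beta$, Corollary~\ref{cor:matrix} gives $\rel{\widehat M-M(\widetilde G)}\le\tau$. Lemma~\ref{lem:round} then gives $\rel{M(H_i)-\widehat M}\le4\tau$. Altogether $\rel{M(H_i)-M(G')}\le6\tau$. By Lemma~\ref{lem:basis}(b) and \eqref{eq:coarse},
\[
|\cut_{H_i}(S)-\cut_{G'}(S)|\le16h\Gamma\cdot6\tau\cdot\tfrac32\big(\cut_{G'}(S)+\lambda_i|S|\big),
\]
which is \eqref{eq:inv} by the choice of $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
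\emph{Space and time.} The sketch consists of $nI(J+1)$ syndromes, or $\tO(n/\gamma^2)$ bits. By linearity it depends only on the final graph $G$ and on the random bits of the elements of $\X$. For fixed $G$, it can therefore be computed by a procedure that reads these bits once, one element at a time, with $b=\tO(n/\gamma^2)$ bits of state. We take $b\ge\log_2(1/\beta)$, and large enough that one block holds the bits of one element.

The final algorithm draws these bits from the generator of Theorem~\ref{thm:nisan} and stores only the seed. This changes the distribution of the sketch by at most $\beta$ in total variation. The computation after the pass uses only the sketch and fresh coins. Together with Lemma~\ref{lem:util}, this shows that on every input the output is within total variation distance $(3I+1)\beta\le4I\beta$ of the ideal output.

In each round, $N=\tO(n)$ and $K$ has $\tO(n/\gamma^2)$ edges. Lemma~\ref{lem:frame} runs in nearly linear time, and hence in $\tO(n/\gamma^2)$ space. The decoder returns at most $8\rho$ edges per set, so $\widetilde G$ has $\tO(n/\gamma^2)$ edges. Entries of $M(\widetilde G)$ are computed from this list when needed. Steps 4 and 5 use $\tO(n/\gamma^2)$ space by Corollary~\ref{cor:matrix} and Lemma~\ref{lem:round}. Each stream update and each of these steps takes polynomial time.

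\smallskip\emph{Privacy.} Since $q(e-1)\le\eps$, Lemma~\ref{lem:priv} and Theorem~\ref{thm:amp} show that the ideal algorithm is $(\eps,\beta)$-private as a function of $G$. The final algorithm is then $(\eps,\beta+(1+e^\eps)4I\beta)$-private, and the second parameter is at most $17I\beta=\delta$.

\smallskip\emph{Accuracy.} The value $\cut_{G'}(S)$ is binomial with mean $q\,\cut_G(S)$. By Bernstein's inequality, except with probability $2e^{-z}$ it deviates from its mean by at most
\[
\sqrt{2zq\,\cut_G(S)}+\tfrac23z\le\gamma q\,\cut_G(S)+2z/\gamma.
\]
Take $z=|S|\ln(4n/\beta)$. There are at most $n^k$ sets of size $k$, so with probability at least $1-\beta$, every $S$ satisfies
\[
\big|\cut_{G'}(S)/q-\cut_G(S)\big|\le\gamma\,\cut_G(S)+\frac{2|S|\ln(4n/\beta)}{q\gamma}.
\]
Combine this with \eqref{eq:inv} for $i=I$, where $\lambda_I=\rho$. Except with probability $5I\beta\le\delta$,
\[
|\cut_H(S)-\cut_G(S)|\le3\gamma\,\cut_G(S)+\frac{|S|}q\Big(\gamma\rho+\frac{4\ln(4n/\beta)}\gamma\Big)\qquad\text{for all }S.
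\]
The last term is $\tO(|S|/(\eps\gamma))$.
\end{proof}

\subsection{Consequences}

The queries in \cite{GRU12} are the numbers $G(S,T)=\mathbf 1_S^TA_G\mathbf 1_T$, where $A_G$ is the adjacency matrix and $S,T\subseteq V$ are arbitrary.

\begin{corollary}\label{cor:st}
With probability at least $1-\delta$, the graph $H$ of Theorem~\ref{thm:main} satisfies
\[
\max_{S,T}|H(S,T)-G(S,T)|\le O(\gamma|G|)+\tO\big(n/(\eps\gamma)\big).
\]
In particular, given a public bound $m\ge\max(|G|,n/\eps)$, error $\tO(\sqrt{mn/\eps})$ is achievable in one pass and $\tO(\eps m)$ space.
\end{corollary}
\begin{proof}
For disjoint sets, $2G(S,T)=\cut_G(S)+\cut_G(T)-\cut_G(S\cup T)$. Also, $G(S,S)=\sum_{v\in S}\cut_G(\{v\})-\cut_G(S)$. In general,
\[
G(S,T)=G(S\setminus T,T)+G(S\cap T,T\setminus S)+G(S\cap T,S\cap T).
\]
The same identities hold for $H$. The cuts involved have total value $O(|G|)$, and the sets involved have total size $O(n)$. For the second statement take $\gamma=\sqrt{n/(\eps m)}$.
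\end{proof}

Next consider \emph{continual release}. The stream is fixed in advance and has $t_{\max}\le\mathrm{poly}(n)$ steps, each an insertion or a null update. Two streams are adjacent if they differ by replacing one insertion with a null update. The entire sequence of outputs must be private.

\begin{corollary}
There is a polynomial-time, $(\eps,\delta)$-private continual release algorithm that uses $\tO(n/\gamma^2)$ space and outputs a graph after every step. With probability at least $1-\delta$, every output satisfies the bound of Theorem~\ref{thm:main} for the graph inserted so far.
\end{corollary}
\begin{proof}
We use the dyadic decomposition of \cite{DNPR10,CSS11}. There are $k=O(\log n)$ lengths of dyadic intervals, and at most $2t_{\max}$ such intervals within the stream. Run Theorem~\ref{thm:main} independently on each interval, with parameters $\eps/k$ and $\delta/(2t_{\max})$. An insertion lies in at most $k$ intervals, so basic composition gives privacy.

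At time $t$, output the sum of the graphs for the at most $k$ intervals in the binary decomposition of $[1,t]$. Each of these is the most recently completed interval of its length. So we keep only one sketch and one graph per length. The cut values of the intervals add up to those of the current graph. Hence the relative error is still $\gamma$, and the additive error grows by a factor $\tO(k^2)$. A union bound over the intervals completes the proof.
\end{proof}

\begin{remark}[Optimality]\label{rem:opt}
Replace every edge of a simple graph by $u$ parallel copies, for a large enough $u=\mathrm{poly}(n)$. The additive term in Theorem~\ref{thm:main} is then below $\gamma u$, so for small $\gamma$ the output determines all cuts of the simple graph within a factor $1\pm2\gamma$. For $\gamma\ge n^{-1/2}$, any sketch that does this needs $\Omega(n/\gamma^2)$ bits, whether or not it is private \cite{ACK16}.

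The error bounds cannot be improved by more than polylogarithmic factors even with unlimited time and space. Corollary~\ref{cor:st} matches the $\Omega(\sqrt{mn/\eps})$ lower bound of \cite{EKKL20}. For constant $\gamma$ and $\eps$, Theorem~\ref{thm:main} matches the $\Omega(n\log n)$ lower bound of \cite{LM26}.
\end{remark}

\section{Towards Pure Privacy and Spectral Sparsifiers}

Our use of $\delta$ goes beyond the choice of Gaussian noise. When too many sampled edges cross a set, the sketch does not reveal which edges they are, and we charge this rare event to $\delta$. A purely private algorithm would need a decoder whose failures are also stable under the change of one edge. We do not know whether one exists in nearly linear space.

Our guarantee is for cuts, while non-private dynamic streaming algorithms preserve the whole Laplacian quadratic form \cite{KLMMS14}. Corollary~\ref{cor:matrix} and Lemma~\ref{lem:round} are already spectral statements. The restriction to cuts enters through Lemma~\ref{lem:basis}(b), which only represents indicator vectors cheaply. We leave private spectral sparsification in one pass and $\tO(n)$ space as an open problem.

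\end{document}
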